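\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\bit}{\mathsf{bit}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Non-Manipulable Learning in Bayesian Games\\ Is Statistically Easy and Computationally Hard}
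\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with a private type repeatedly plays a Bayesian game against an optimizer whose payoffs she does not know. Mansour, Mohri, Schneider and Sivan asked whether an efficient online learning algorithm can hold the optimizer to his Stackelberg value. We show that this is possible at a polynomial rate but, under a standard cryptographic assumption, not in polynomial time. (a) A single algorithm, which sees only its own reward vectors, limits the optimizer's excess payoff over $T$ rounds to $\poly(\text{size of the game})\sqrt T$ in every Bayesian game. (b) If there are pseudorandom functions in $\mathsf{NC}^1$, then for every $\gamma>0$, every polynomial-time learner concedes an excess of $T^{1-\gamma}$ in some game of size $T^\gamma$, even if she knows her own payoffs. (c) When both players have types, the same lower bound holds with independent private values and perfectly observed actions.
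\end{abstract}

\section{Introduction}

How hard is it to avoid being exploited in a repeated game? Suppose that one player, the learner, delegates her decisions to a learning algorithm, and that her opponent, the optimizer, plans against it. By repeating one mixed strategy until the learner best responds, the optimizer earns the Stackelberg value of the game (under mild conditions). Against familiar no-regret algorithms he can earn much more by varying his play \citep{BMSW18,DSS19}. An algorithm that prevents this is called \emph{non-manipulable}. In bimatrix games, non-manipulability is equivalent to low swap regret \citep{DSS19,MMSS22}, which can be achieved quickly and efficiently \citep{BM07}.

\citet{MMSS22} raised the same question for Bayesian games, where the learner has one of $C$ private types and $N$ actions. They introduced polytope swap regret, proved that keeping it low prevents manipulation, and gave an algorithm whose regret and running time are both exponential in $C$. They asked whether manipulation can be prevented efficiently, and conjectured that for polytope swap regret the exponential dependence is necessary.

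Later work gave two partial answers. The swap regret algorithms of \citet{DDFG24} and \citet{PR24} run in polynomial time per round, but their average regret decays only logarithmically in $T$. \citet{ACMMSS25} obtained an efficient learner with a $\sqrt T$ rate by minimizing \emph{profile swap regret}. Their learner needs more than the reward vectors of the original model: after each round she must see the optimizer's entire strategy. If the optimizer has a private type, this includes what each of his types would have done.

\paragraph{Questions.} Say that a learner has a \emph{polynomial rate} if the optimizer's excess over the Stackelberg value is at most $\poly(\text{size of the game})\cdot T^{1-\Omega(1)}$ in every game. Can a learner who sees only her rewards have a polynomial rate? Can she have one in polynomial time? And does it help to observe the opponent's actions, as a bidder observes rival bids but not rival values? A lower bound on a particular notion of regret would not answer these questions, since a weaker notion might suffice in games of bounded size.

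\subsection{Our Results}

We first show that reward vectors contain all the information that the learner needs. There is one algorithm, which knows neither player's payoffs, against which the optimizer's excess is at most
\[
6\,|G|\sqrt{NCT}
\]
in every Bayesian game $G$, where $|G|$ is the number of bits describing the game (Theorem~\ref{thm:upper}). There is no non-degeneracy condition and no hidden game-dependent constant. The algorithm is not efficient.

\paragraph{No efficient learner has a polynomial rate.} Our main result is that the inefficiency is unavoidable. Assume that there are pseudorandom functions computable by polynomial-size branching programs. This follows, for example, from the decisional Diffie--Hellman assumption. Then for every $\gamma>0$, every polynomial-time learner concedes an excess of $T^{1-\gamma}$ in some game of size $T^\gamma$ (Theorem~\ref{thm:main}). In the same games the algorithm above concedes only $T^{1/2+O(\gamma)}$.

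The learner in these games has two actions. She may know everything about the game except for a cost that the optimizer pays for some of his own actions, and she is not required to have low regret. The optimizer is efficient and non-adaptive. The result does not depend on exact ties, since the excess is measured against a Stackelberg leader who may pick any approximate best response for the follower.

Under a subexponential version of the assumption, polylogarithmically many types suffice, and the excess is $T/(\log T)^{O(1)}$. This is tight up to the power of the logarithm (Proposition~\ref{prop:slow}). A polynomial rate then requires time $\exp(C^{\Omega(1)})$, whichever notion of regret is used to obtain it (Corollary~\ref{cor:rate}).

\paragraph{Observing actions does not help when both players have types.} The $T^{1-\gamma}$ lower bound also holds in games with independent private values in which the learner sees the optimizer's action, or even its exact distribution, after every round (Theorem~\ref{thm:ipv}). With this feedback, efficient algorithms exist if only the optimizer has a type (minimize swap regret) or if only the learner has one (minimize profile swap regret). It is private information on both sides that makes the problem hard.

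\paragraph{The construction.} Arrange the rounds as the leaves of a binary tree, and attach a secret sign to each node. In the first half of a node's interval, the optimizer bets that the learner cannot guess its sign. In the second half, he reveals the sign through her rewards. The bets precede the revelations, so an online learner cannot win them on average. On the other hand, a static strategy that mixes two rounds both bets on and reveals the sign at their lowest common ancestor, so a best-responding follower wins that bet. The Stackelberg value is therefore small.

This game has an action for each round, and the difficulty is to shrink it to size $T^\gamma$. We make the signs pseudorandom and let the optimizer's actions be the \emph{edges} of branching programs that compute them. A round then corresponds to a mixed strategy along computation paths, and the learner's rewards show only that flow is conserved. The optimizer can now also play fractional flows that represent no computation at all. The central lemma (Lemma~\ref{lem:sound}) shows that these do not raise the Stackelberg value.

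\subsection{Related Work}
The closest papers are \citet{MMSS22} and \citet{ACMMSS25}. Appendix~\ref{app:related} discusses other work and the origins of the tools we use.

\section{Model and preliminaries}

\paragraph{Notation} We use $[n]=\{1,\dots,n\}$, write $\Delta(X)$ for the distributions on $X$, and write $\one_a$ for the unit vector with a one in coordinate $a$.

\subsection{Games and Stackelberg values}

In a Bayesian game $G$ the learner draws a type $c\in[C]$ from a public prior $p$ and chooses an action $j\in[N]$. The optimizer independently draws a type $\theta\in[K]$ and chooses an action $a\in[M]$. Their utilities are $u_L(a,j,c)\in[-1,1]$ and $u_O(a,j,c,\theta)\in[-1,1]$. The game is \emph{one-sided} if $K=1$, which is the model of \citet{MMSS22}. It has \emph{private values} if $u_O$ does not depend on $c$. All data are rational, and $|G|$ is the length of a standard prefix-free binary encoding of the priors and the payoff tables.

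The learner's strategies form the polytope $\cP=\Delta([N])^C\subseteq\mathbb R^d$, where $d=NC$. We use the inner product $\langle r,x\rangle=\sum_c p_c\sum_j r_{j,c}x_{j,c}$. A strategy $\alpha\in\Delta([M])^K$ of the optimizer induces vectors $r(\alpha),s(\alpha)\in[-1,1]^d$, whose entries are the expectations of $u_L$ and $u_O$ over $(\theta,a)$. The learner earns $\langle r(\alpha),x\rangle$ and the optimizer earns $\langle s(\alpha),x\rangle$. The set $\cQ_G$ of all pairs $(r(\alpha),s(\alpha))$ is compact and convex.

Let $\BR_\delta(r)$ be the set of $x\in\cP$ that maximize $\langle r,x\rangle$ up to an additive $\delta$, and define
\[
\Val_\delta(G)=\max\{\langle s,x\rangle : (r,s)\in\cQ_G,\ x\in\BR_\delta(r)\}.
\]
We omit the subscript when $\delta=0$. Thus $\Val(G)$ is the Stackelberg value, and $\Val_\delta(G)\ge\Val(G)$.

\subsection{Learning algorithms and manipulation}

The game is repeated for $T$ rounds, with fresh types in each round. A \emph{contextual learning algorithm} knows $N,C,p$ and $T$. In round $t$ it chooses $x^t\in\cP$ and then observes the reward vector $r^t=r(\alpha^t)$, where $\alpha^t$ is the optimizer's strategy in that round. The optimizer's \emph{gain} is
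\[
\Gain_\delta=\sum_{t}\langle s(\alpha^t),x^t\rangle-\Val_\delta(G)\,T .
\]
We prove upper bounds for $\Gain=\Gain_0$, and lower bounds for the smaller quantity $\Gain_\delta$.

Our lower bounds use, for each horizon $T$ in an infinite set, a family of games of size at most $T$. A \emph{polynomial-size learner} is a sequence of randomized Boolean circuits of size $\poly(T)$ that carry out the $T$ rounds of play, with rational inputs and outputs written in binary. The circuit may depend on the family, but not on the member being played. This covers every polynomial-time algorithm, even after unlimited preprocessing of whatever the games in the family have in common.

\subsection{Pseudorandom functions}

An \emph{oblivious branching program} is a layered directed graph with one source and $L\ge1$ layers of edges. Each layer reads a fixed input bit. Each non-final node has two outgoing edges, labeled $0$ and $1$, and each final node carries a sign. An input determines a path from the source, and the output is the sign at the end of this path. The size $S$ of the program is its number of nodes. By recording the last bit read, which at most doubles the size, we may assume that there are no parallel edges.

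\begin{assumption}\label{ass:prf}
For each $\lambda$ there are a distribution over keys $\kappa$ and a function $F_\lambda(\kappa,\cdot):\{0,1\}^\lambda\to\{\pm1\}$ with two properties. First, $F_\lambda$ is computed by an oblivious branching program of size $\poly(\lambda)$ that reads bits of the key and of the argument. Second, oracle circuits of size $\poly(\lambda)$ distinguish $F_\lambda(\kappa,\cdot)$ from a uniformly random function with advantage $\lambda^{-\omega(1)}$.
\end{assumption}

By the theorem of \citet{Bar89}, any pseudorandom function in $\mathsf{NC}^1$ satisfies this assumption. Such functions exist under the decisional Diffie--Hellman assumption, under the hardness of factoring Blum integers \citep{NR04}, and under a ring learning-with-errors assumption \citep{BPR12}. The \emph{subexponential version} of the assumption says that, for some $c_0\in(0,1]$ and all large $\lambda$, circuits of size $2^{\lambda^{c_0}}$ have advantage at most $2^{-\lambda^{c_0}}$.

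\section{Learners with unbounded computation}\label{sec:upper}

Our learner keeps a weight for every game that she might be playing. Fix $N,C$ and $p$. For a game $G$, let $\cR_G=\{r:(r,s)\in\cQ_G\text{ for some }s\}$ be the set of reward vectors that it can produce. For $r\in\cR_G$ and a vertex $v$ of $\cP$, let
\[
\psi_G(r,v)=\max\{\langle s,v\rangle:(r,s)\in\cQ_G\}-\Val(G)\ \in[-2,2].
\]
This is the largest one-round gain that is consistent with observing $r$. It is concave in $r$ because $\cQ_G$ is convex, and it is at most $0$ when $v\in\BR(r)$.

For $\eta\in(0,1/4]$, define the multiplier $U_G(r,v)=1+\eta\psi_G(r,v)$ if $r\in\cR_G$, and $U_G(r,v)=0$ otherwise. Because different games have different domains $\cR_G$, a weighted sum of multipliers is not concave in $r$. The next lemma shows that this costs only a second-order term.

\begin{lemma}\label{lem:step}
For every probability distribution $(w_G)$ over games, there is a distribution $\pi$ over the vertices of $\cP$ such that for all $r\in[-1,1]^d$,
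\[
\sum_G w_G\E_{v\sim\pi}U_G(r,v)\le 1+4(d+1)\eta^2 .
\]
\end{lemma}

\begin{proof}
Let $\miss(r)$ be the total weight of the games with $r\notin\cR_G$, and let
\[
g(r,v)=\sum_G w_GU_G(r,v)-1=-\miss(r)+\eta\sum_{G:\,r\in\cR_G}w_G\,\psi_G(r,v).
\]
By compactness of the set of $\pi$ and the minimax theorem, it suffices to find, for each finitely supported distribution $\mu$ over $r$, a vertex $v$ with $\E_\mu g(r,v)\le4(d+1)\eta^2$. If $\miss(r)\ge2\eta$, then $g(r,v)\le0$ for every $v$. We may therefore assume that $\miss(r)<2\eta$ on the support of $\mu$. Let $\bar r$ be the mean of $\mu$, and take a vertex $v\in\BR(\bar r)$.

The distributions on the support of $\mu$ that have mean $\bar r$ form a polytope, cut out of the nonnegative orthant by $d+1$ equations. So $\mu$ is a mixture of distributions $\mu'$ that have mean $\bar r$ and at most $d+1$ support points. Fix one such $\mu'$. If $\cR_G$ contains its support, then $\E_{\mu'}\psi_G(r,v)\le\psi_G(\bar r,v)\le0$. The remaining games have total weight at most $2\eta(d+1)$, and $\psi_G\le2$. Hence $\E_{\mu'}g(r,v)\le4(d+1)\eta^2$. Averaging over $\mu'$ completes the proof.
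\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic contextual learning algorithm such that, in every Bayesian game $G$ and against every optimizer, $\Gain\le6|G|\sqrt{NCT}$. If the algorithm is given a bound $n_0\ge|G|$, it can guarantee $\Gain\le6\sqrt{n_0NCT}$.
\end{theorem}

\begin{proof}
Start with weights $w_G=2^{-|G|}$, which sum to at most one. In round $t$, apply Lemma~\ref{lem:step} to the normalized weights to obtain $\pi^t$, and play its mean $x^t$. Then multiply each $w_G$ by $\E_{v\sim\pi^t}U_G(r^t,v)$. The final total weight is at most $\exp(4(d+1)\eta^2T)$.

For the true game $G$ we always have $r^t\in\cR_G$, and the gain in round $t$ is at most $z_t=\E_{v\sim\pi^t}\psi_G(r^t,v)$. The final weight of this game is $2^{-|G|}\prod_t(1+\eta z_t)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\Gain\le\sum_t z_t\le\frac{|G|\ln2}{\eta}+4(d+2)\eta T\le\frac{|G|\ln 2}{\eta}+12\,d\eta T .
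\]
The choice $\eta=\frac14(dT)^{-1/2}$ gives the first bound. For the second, take $\eta=\frac14(n_0/(dT))^{1/2}$ if $n_0\le dT$, and otherwise use $\Gain\le2T$.
\end{proof}

\begin{remark}
This learner also has regret $\poly(|G|)\sqrt T$. As in \citet{MMSS22}, fix a map $f:[C]\to[N]$ and replace $u_O$ by $\frac12(u_L(a,f(c),c)-u_L(a,j,c))$. The learner behaves identically in the new game. Its Stackelberg value is at most $0$, and the optimizer's payoff in it is half of her regret against $f$.
\end{remark}

\begin{remark}\label{rem:sampled}
Suppose that the learner sees only the reward vector of a sampled action $a^t$. She can keep her strategy fixed over epochs of $O(\delta^{-2}\log(dT))$ rounds and treat each epoch as one round. By Azuma's inequality, with probability $1-1/T$ every observed epoch average is within $\delta$ of the true one in each coordinate. She runs the algorithm above with each $\cQ_G$ thickened by $\delta$ in the $r$ coordinates. The thickened set is compact and convex, and its Stackelberg value is at most $\Val_{2\delta}(G)$. This gives $\E\Gain_{2\delta}=O(|G|\,\delta^{-1}\sqrt{dT\log(dT)})$.
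\end{remark}

\section{Efficient learners}\label{sec:lower}

We first build an abstract system of bets, in which the optimizer chooses a nonnegative vector $y$ and the learner submits a \emph{report} $\rho$ that is meant to predict an affine image $V(y)$. We then turn this system into a Bayesian game.

\subsection{A system of bets}

Fix integers $k,b\ge1$, and let $\ell=kb$ and $T=2^\ell$. Identify the rounds with the strings $t\in\{0,1\}^\ell$ in lexicographic order, and write $t_{<i}$ for the first $i-1$ bits of $t$. Fix $\lambda>\ell$ and a branching program for $F_\lambda$ with $L$ layers and $S$ nodes. Give each final node an \emph{exit edge} that carries its sign. For a key $\kappa$ and a string $w$ of length at most $\ell$, let
\[
\xi(w)=F_\lambda(\kappa,\,w\,1\,0^{\lambda-|w|-1}).
\]
Distinct strings $w$ give distinct arguments of $F_\lambda$.

\paragraph{Copies.} Cut the positions $1,\dots,\ell$ into $k$ consecutive blocks of length $b$, and let an extra position $\ell+1$ form block $k+1$. Write $h(i)$ for the block containing position $i$. For $i\le\ell$, the \emph{address} of $t$ at $i$ is the substring of $t$ that runs from the start of block $h(i)$ through $t_i$. The address at $\ell+1$ is the empty string $\emptyset$.

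For each position $i$ and each possible address $u$ at $i$, take a separate copy $(i,u)$ of the branching program. Its job is to evaluate $\xi(t_{<i})$ in the rounds with that address. The bits of its argument that lie in blocks before $h(i)$ are called \emph{free}. All other bits of the argument are determined by $(i,u)$, and we delete the edges whose labels contradict them. The copies $(i,u0)$ and $(i,u1)$ compute the same function of the key and the free bits. A copy is \emph{public} if its address ends in $1$ or if $i=\ell+1$.

\paragraph{Variables.} The vector $y\ge0$ has a coordinate for every edge of every copy, including the exit edges. It also has a \emph{digit} coordinate $y_{h,z}$ for every $h\in[k]$ and $z\in\{0,1\}^b$. We call the coordinates masses, and use the following affine functions of $y$.
\begin{itemize}
\item The \emph{supply} $\sigma_{i,u}$ is the sum of $y_{h(i),z}$ over all $z$ with prefix $u$. We set $\sigma_{\ell+1,\emptyset}=1$.
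\item The \emph{output} $O_{i,u}$ is the signed sum of the masses on the exit edges of copy $(i,u)$.
\item For $i'\le\ell$ and $\beta\in\{0,1\}$, $\bit_{i',\beta}$ is the sum of $y_{h(i'),z}$ over all $z$ that assign $\beta$ to position $i'$.
\item If layer $\tau$ reads a bit that is free for position $i$, then $\rd_{i,\tau,\beta}$ is the total mass of the edges labeled $\beta$ in layer $\tau$ of all the copies $(i,\cdot)$.
\item The \emph{imbalance} of a block $h\le k$ is $\sum_zy_{h,z}-1$. The imbalance of a node is its incoming mass minus its outgoing mass, plus $\sigma_{i,u}$ if it is the source of copy $(i,u)$.
\end{itemize}
None of these depends on the key. Let $\nu(y)$ be the largest absolute value of an imbalance. Let $\omega_\kappa(y)$ be the total mass of the edges that read a key bit and whose label disagrees with $\kappa$.

\paragraph{Bets.} Set
\[
m=k+(\ell+1)(L+1),\qquad B=128\,Sm^4,\qquad \Lambda_i=B^{\,k+1-h(i)},
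\]
and let $\Gamma\ge B^{2k+2}$ be an integer to be chosen later. We define a set $E$ of \emph{rows}. Each row $e$ has a \emph{visible value} $V_e(y)$ and a \emph{stake} $H_e(y)$:
\[
\begin{array}{l|c|c}
\text{row } e & V_e & H_e\\ \hline
\text{sign row, for each pair of copies }(i,u0),(i,u1) & O_{i,u1} & \Lambda_iO_{i,u0}\\
\text{sign row for position }\ell+1 & O_{\ell+1,\emptyset} & O_{\ell+1,\emptyset}\\
\text{clock row }(i,\tau,\beta),\text{ where $\tau$ reads the free bit }i' & \bit_{i',1-\beta} & 4m\Lambda_i(\rd_{i,\tau,\beta}-\bit_{i',\beta})\\
\text{balance row, for each imbalance }\chi & \chi & \Gamma\chi
\end{array}
\]
The optimizer's payoff against a report $\rho\in\mathbb R^E$ is
\[
\Phi_\kappa(y,\rho)=1-\Gamma\omega_\kappa(y)-\sum_{e\in E}H_e(y)\rho_e .
\]

There are at most $2k2^b$ copies, so the numbers of nodes, variables and rows are each at most $B2^b$. Each variable occurs in at most $4m$ rows, and at most $m$ rows have a constant term. All coefficients are integers, bounded in absolute value by $1$ in $V$ and by $\Gamma$ in $H$. Therefore
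\begin{equation}\label{eq:norms}
\|V(y)\|_1\le4m\|y\|_1+m,\qquad\|H(y)\|_1\le\Gamma(4m\|y\|_1+m).
\end{equation}

\subsection{The dynamic strategy}

Let $y^t$ be the $0/1$ vector that selects the $k$ digits of $t$ and, for each position $i$, the path that computes $\xi(t_{<i})$ in the copy addressed by $t$, together with its exit edge. Then $\|y^t\|_1=m$. At $y^t$, the cost $\omega_\kappa$, the imbalances and the stakes of the clock rows all vanish. Writing $e(i,t)$ for the sign row of the copy used at position $i$, we get
\begin{equation}\label{eq:honest}
\Phi_\kappa(y^t,\rho)=1-\sum_{i:\ t_i=0\text{ or }i=\ell+1}\Lambda_i\,\xi(t_{<i})\,\rho_{e(i,t)} .
\end{equation}
The vector $V(y^t)$ is determined by $t$ and the signs $\xi(t_{<i})$ with $t_i=1$ or $i=\ell+1$. We say that these signs are \emph{published} in round $t$.

\begin{lemma}\label{lem:ideal}
Replace $\xi$ by a uniformly random function. If a bounded report $\rho$ depends only on the signs published before round $t$ and on independent randomness, then the right side of \eqref{eq:honest} has expectation $1$.
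\end{lemma}

\begin{proof}
If $t_i=0$, the sign $\xi(t_{<i})$ is published only in the rounds with prefix $t_{<i}1$, and these come after $t$. The sign $\xi(t)$ is published only in round $t$. So every sign in \eqref{eq:honest} is independent of $\rho$ and has mean zero.
\end{proof}

\subsection{Static strategies}

We now show that an accurate report keeps the payoff low for every $y$ of bounded mass, whether or not it describes a computation. The idea is a dichotomy at each block. If the digit masses of the earlier blocks are concentrated, then the copies in the current block compute essentially the right signs, and any spread in the current digit loses bets. If they are not concentrated, then the optimizer has already lost bets of much larger weight.

Let $J(y)$ be the sum of $H_e(y)V_e(y)$ over the sign rows and the clock rows. Then
\begin{equation}\label{eq:phi}
\Phi_\kappa(y,V(y))\le1-J(y)-\Gamma\omega_\kappa(y)-\Gamma\nu(y)^2 .
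\end{equation}

\begin{lemma}\label{lem:sound}
Let $\kappa$ be any key and let $y\ge0$.
\begin{enumerate}
\item[(a)] $J(y)\ge-3m^2B^k\|y\|_1^2$.
\item[(b)] If $\|y\|_1\le2m$, then $\Phi_\kappa(y,V(y))\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $J=\sum_i\Lambda_i\bigl(X_i+4m\sum_\tau Z_{i,\tau}\bigr)$, where $X_i=\sum_uO_{i,u0}O_{i,u1}$ for $i\le\ell$, $X_{\ell+1}=O_{\ell+1,\emptyset}^2$, and, for a layer $\tau$ that reads the free bit $i'$,
\[
Z_{i,\tau}=\rd_{i,\tau,0}\,\bit_{i',1}+\rd_{i,\tau,1}\,\bit_{i',0}-2\,\bit_{i',0}\,\bit_{i',1}.
\]
Now $\sum_i|X_i|\le\|y\|_1^2$ and $Z_{i,\tau}\ge-\|y\|_1^2/2$. There are at most $m$ pairs $(i,\tau)$, and $\Lambda_i\le B^k$. This proves (a).

For (b), write $\nu=\nu(y)$ and $\omega=\omega_\kappa(y)$. We claim that
\begin{equation}\label{eq:J}
J\ge1-B^{k+1}(\omega+\nu).
\end{equation}
Given this, \eqref{eq:phi} yields $\Phi_\kappa(y,V(y))\le B^{k+1}\nu-(B^{k+1}\nu)^2\le1/4$. If $\nu>1/2$, then \eqref{eq:J} follows from (a), because $-12m^4B^k\ge1-B^{k+1}/2$. So assume that $\nu\le1/2$.

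In each block $h\le k$ choose a digit of largest mass, and let $t^*$ be the concatenation of these digits. Let $\eps_h$ be the total mass of the other digits in block $h$, and let $\bar\eps_h=\sum_{h'<h}\eps_{h'}$. Fix a position $i$, and put $h=h(i)$.

\emph{Step 1: misreading $t^*$ is paid for by the clock rows.} Let $D_i$ be the total mass, over all copies $(i,\cdot)$, of the edges that read a free bit and disagree with $t^*$. Suppose that layer $\tau$ reads the free bit $i'$, and let $\beta=t^*_{i'}$. Then $\bit_{i',1-\beta}\le\bar\eps_h$ and $1-\nu-\bar\eps_h\le\bit_{i',\beta}\le3/2$. Since $\rd_{i,\tau,1-\beta}\le2m$ and $m\ge3$,
\[
Z_{i,\tau}\ge\rd_{i,\tau,1-\beta}\,(1-\nu-\bar\eps_h)-3\bar\eps_h\ge\rd_{i,\tau,1-\beta}-3m(\nu+\bar\eps_h).
\]
Summing over at most $S$ layers gives
\begin{equation}\label{eq:clock}
\sum_\tau Z_{i,\tau}\ge D_i-3mS(\nu+\bar\eps_h).
\end{equation}

\emph{Step 2: each output is nearly correct.} Fix a copy $(i,u)$. For a node $v$ in it, let $\varphi(v)$ be the sign reached from $v$ when key bits are read from $\kappa$ and free bits are read from $t^*$. Let $\varphi_{i,u}$ be the value of $\varphi$ at the source. Multiplying the imbalance $\chi_v$ of each node by $\varphi(v)$ and summing, we obtain
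\[
\sum_v\varphi(v)\chi_v=\varphi_{i,u}\sigma_{i,u}-O_{i,u}+\sum_{v\to v'}y_{v\to v'}\bigl(\varphi(v')-\varphi(v)\bigr),
\]
where the last sum is over the edges other than exit edges. An edge that agrees with $\kappa$ and $t^*$, or that reads a bit determined by $(i,u)$, has $\varphi(v')=\varphi(v)$. The remaining edges have mass at most $\omega+D_i$. Hence
\[
|O_{i,u}-\varphi_{i,u}\sigma_{i,u}|\le\Delta_i:=2\omega+2D_i+S\nu .
\]

\emph{Step 3: a bound for one position.} Let $i\le\ell$. The copies $(i,u0)$ and $(i,u1)$ have the same source value $\varphi\in\{\pm1\}$, so
\[
O_{i,u0}O_{i,u1}-\sigma_{i,u0}\sigma_{i,u1}=(O_{i,u0}-\varphi\sigma_{i,u0})\,O_{i,u1}+\varphi\sigma_{i,u0}\,(O_{i,u1}-\varphi\sigma_{i,u1}).
\]
Moreover $\sum_u(|O_{i,u1}|+\sigma_{i,u0})\le\|y\|_1\le2m$. With $\Pi_i=\sum_u\sigma_{i,u0}\sigma_{i,u1}$, it follows that $X_i\ge\Pi_i-2m\Delta_i$. The same bound holds for $i=\ell+1$ with $\Pi_{\ell+1}=1$, because $O^2\ge1-2|O-\varphi|$ for all real $O$. When we add $4m$ times \eqref{eq:clock}, the terms in $D_i$ cancel, and
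\begin{equation}\label{eq:position}
X_i+4m\sum_\tau Z_{i,\tau}\ge\Pi_i-14m^2S(\omega+\nu+\bar\eps_h).
\end{equation}

\emph{Step 4: summing over blocks.} Let $h\le k$, and let $W=\sum_zy_{h,z}\ge1/2$. Two distinct digits have a unique first position of disagreement, so
\[
\sum_{i:\,h(i)=h}\Pi_i=\sum_{z<z'}y_{h,z}\,y_{h,z'}=\frac12\sum_zy_{h,z}(W-y_{h,z})\ge\frac{W\eps_h}{2}\ge\frac{\eps_h}{4}.
\]
A block has at most $m$ positions, and $14m^3S\le B/8$. So \eqref{eq:position} gives
\[
J\ge1+\frac14\sum_{h=1}^kB^{k+1-h}\eps_h-\frac B8\sum_{h=1}^{k+1}B^{k+1-h}(\omega+\nu+\bar\eps_h).
\]
In the subtracted term, $\eps_h$ has coefficient $\frac B8\sum_{h'>h}B^{k+1-h'}\le\frac14B^{k+1-h}$, which the first sum covers. The coefficient of $\omega+\nu$ is at most $B^{k+1}$. This proves \eqref{eq:J}.
\end{proof}

\subsection{From bets to Bayesian games}

We will encode $y$ as a strategy of the optimizer in two ways. The following definition collects what both encodings provide.

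\begin{definition}\label{def:real}
Let $R\ge\log_2|E|$ be an integer. A \emph{realization of norm $R$} consists of $K$ equally likely types and $M$ actions for the optimizer, vectors $\tilde V(a)\in\mathbb Z^E$ with $\|\tilde V(a)\|_1\le R$, and affine functions $\rho\mapsto\Psi_\kappa(\theta,a,\rho)$ whose coefficients, including the constant, are integers of total absolute value at most $R$. Write $\tilde V(\alpha)$ and $\Psi_\kappa(\alpha,\rho)$ for their expectations under a strategy $\alpha$. For every key $\kappa$ we require:
\begin{enumerate}
\item[(i)] $\Psi_\kappa(\alpha,\tilde V(\alpha))\le1/4$ for all $\alpha$;
\item[(ii)] for each $t$ there is a strategy $\alpha^t$ with $\tilde V(\alpha^t)=V(y^t)$ and $\Psi_\kappa(\alpha^t,\cdot)=\Phi_\kappa(y^t,\cdot)$.
\end{enumerate}
\end{definition}

We next need the learner's best response to be an accurate report. To arrange this, we let each of her types compare a linear measurement of $\tilde V$ with a threshold. The proof is in Appendix~\ref{app:omitted}.

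\begin{lemma}\label{lem:elicit}
Given a realization of norm $R$, let $q=40R^2$. There are $C\le q^4$ equally likely learner types, a utility $u_L$ whose values are multiples of $1/(4q)$, and vectors $\rho(j,c)\in\{\pm R\}^E$, all independent of the key, with the following property. If $x\in\BR_{1/q^2}(r(\alpha))$, then the expectation $\rho(x)$ of $\rho(j,c)$ under $x$ satisfies
\[
\|\rho(x)-\tilde V(\alpha)\|_\infty\le10R/q .
\]
The reward vector $r(\alpha)$ is an affine function of $\tilde V(\alpha)$. We can arrange either that $N=2$, or that $N\le2q^3$ and $\rho(j,c)$ depends only on $j$.
\end{lemma}

Let $G_\kappa$ be the game with this $u_L$ and with
\[
u_O(a,j,c,\theta)=\Psi_\kappa(\theta,a,\rho(j,c))/q .
\]
These payoffs are multiples of $1/q$, of absolute value at most $R^2/q\le1$. The optimizer's expected payoff is $\Psi_\kappa(\alpha,\rho(x))/q$.

\begin{lemma}\label{lem:reduce}
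Let $\delta=1/q^2$. Suppose that a learner of circuit size $Z$ achieves $\E\Gain_\delta\le T/(4q)$ in every game $G_\kappa$ against the strategies $\alpha^t$ of Definition~\ref{def:real}. Then an oracle circuit of size $\poly(Z,T,\lambda,q,M,K)$ distinguishes $F_\lambda$ from a random function with advantage at least $1/(10q)$. This remains true if, after round $t$, the learner receives extra feedback that is efficiently computable from $t$ and the signs published in round $t$.
\end{lemma}

\begin{proof}
By (i) and Lemma~\ref{lem:elicit},
\[
\Val_\delta(G_\kappa)\le\frac1q\Bigl(\frac14+R\cdot\frac{10R}{q}\Bigr)=\frac1{2q}.
\]
So for every key the optimizer's expected average payoff is at most $3/(4q)$.

The distinguisher uses its oracle as $\xi$ and runs the learner for $T$ rounds. It computes her feedback from the published signs, and replaces any invalid output of hers by a fixed strategy. It computes the optimizer's payoff in round $t$ as $1/q$ times the right side of \eqref{eq:honest}, with $\rho=\rho(x^t)$. Neither step needs the key. Let $Y$ be the average of these payoffs. The absolute values of the coefficients in \eqref{eq:honest} do not depend on $\xi$, so $|Y|\le R^2/q\le1$ for every oracle. The distinguisher accepts with probability $(1+Y)/2$.

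If the oracle is $F_\lambda(\kappa,\cdot)$, then by (ii) this is an exact simulation of $G_\kappa$, and $\E Y\le3/(4q)$. If the oracle is a random function, then $\E Y=1/q$ by Lemma~\ref{lem:ideal}. The advantage is at least $1/(8q)$, and it is at least $1/(10q)$ after rounding the acceptance probability to $O(\log q)$ bits.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:prf} holds, and let $\gamma\in(0,1)$. For infinitely many $T$ there is a family of one-sided Bayesian games, with $N=2$ and $|G|\le T^\gamma$, that has the following properties. The games share the same $u_L$, and their utilities $u_O$ differ only by a function of the optimizer's action. For every polynomial-size learner and all large enough such $T$, there are a game in the family and a non-adaptive optimizer for which
\[
\E\Gain_\delta\ge T^{1-\gamma},\qquad\text{where }\delta=T^{-\gamma}.
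\]
Under the subexponential assumption, there is a constant $A$, depending only on $\gamma$ and the pseudorandom function, such that the same holds with $C\le(\log T)^A$, $\delta=(\log T)^{-A}$ and $\E\Gain_\delta\ge T/(\log T)^A$.
\end{theorem}

\begin{proof}
Take $K=1$ and $\Gamma=B^{2k+2}$. Give the optimizer one action $a$ for each coordinate of $y$, and set
\[
\tilde V(a)=V(m\one_a),\qquad\Psi_\kappa(a,\rho)=\Phi_\kappa(m\one_a,\rho).
\]
Both $V$ and $\Phi_\kappa$ are affine in $y$, so a mixed strategy $\alpha$ acts as $y=m\alpha$. Property (i) is Lemma~\ref{lem:sound}(b), and (ii) holds with $\alpha^t=y^t/m$. By \eqref{eq:norms}, this is a realization of norm $R=B\Gamma$. We use the two-action version of Lemma~\ref{lem:elicit}. The key enters the game only through $\omega_\kappa(m\one_a)$.

Since $B=\lambda^{O(1)}$, we have $q,C\le\lambda^{O(k)}$ and $|G_\kappa|\le T^{1/k}\lambda^{O(k)}$, where the implied constants depend only on the pseudorandom function. Fix $k$, let $b\to\infty$, and take $\lambda=\lceil T^{1/k^2}\rceil$, which eventually exceeds $\ell$. If $k$ is large enough in terms of $\gamma$, then $|G_\kappa|$, $4q$ and $q^2$ are all at most $T^\gamma$. Suppose that a polynomial-size learner violated the theorem for infinitely many of these $T$. Since $T=\poly(\lambda)$, Lemma~\ref{lem:reduce} would give distinguishers of size $\poly(\lambda)$ and advantage $1/\poly(\lambda)$, contradicting Assumption~\ref{ass:prf}.

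Under the subexponential assumption, fix $k>1/\gamma$ and take $\lambda=\lceil\ell^{2/c_0}\rceil$ instead. Then $q,C\le(\log T)^{O(k)}$. The size of the distinguisher and the inverse of its advantage are at most $\poly(T)$, which is eventually less than $2^{\ell^2}\le2^{\lambda^{c_0}}$. This is again a contradiction.
\end{proof}

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{ass:prf}, for all constants $c_1,c_2>0$, no contextual learning algorithm running in time $\poly(|G|,T)$ guarantees $\E\Gain=O(|G|^{c_1}T^{1-c_2})$ in all one-sided Bayesian games, even if it is given $u_L$. Under the subexponential assumption, there is a $c_3>0$, depending on $c_1$ and $c_2$, for which this is also impossible in time $\poly(|G|,T)\exp(C^{c_3})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\gamma<c_2/(c_1+1)$. For the second claim, keep the choice $\lambda=\lceil T^{1/k^2}\rceil$ in its proof. Since $C\le\lambda^{O(k)}$, a small enough $c_3$ gives $C^{c_3}\le\lambda^{c_0/2}$. The distinguisher then has size less than $2^{\lambda^{c_0}}$.
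\end{proof}

\section{Private values and observed actions}\label{sec:ipv}

In the games of Theorem~\ref{thm:main}, a learner who saw the optimizer's actions could read off the key. We now show that private types can hide the computation even when actions are public. The only hidden constraints in the system of bets are flow conservation constraints, and a flow can be written as an assignment of types to actions.

\begin{theorem}\label{thm:ipv}
Suppose that Assumption~\ref{ass:prf} holds, and let $\gamma\in(0,1)$. For infinitely many $T$ there is a family of Bayesian games with independent private values, common priors, a common $u_L$ and $|G|\le T^\gamma$, that has the following property. Consider any polynomial-size learner who observes the exact distribution of the optimizer's action after each round. For all large enough such $T$, there are a game in the family and a non-adaptive optimizer, using only pure strategies, for which $\E\Gain_\delta\ge T^{1-\gamma}$, where $\delta=T^{-\gamma}$.
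\end{theorem}

\begin{proof}
\emph{Types and actions.} The optimizer's types are the blocks $h\in[k]$ and the nodes of all the copies, so $K\le B2^b$. His actions are the digits $(h,z)$, the nodes, two terminals $(i,u,+)$ and $(i,u,-)$ for each public copy, and one more terminal $\bot$. An exit edge of a public copy $(i,u)$ leads to the terminal with its sign. Every other exit edge leads to $\bot$.

The \emph{legal} actions of a block $h$ are its digits $(h,z)$. The legal actions of a node $v$ are the heads of its outgoing edges, together with $v$ itself, which we call staying idle. There are no parallel edges, so the legal pairs $(\theta,a)$ that are not idle correspond one-to-one to the coordinates of $y$. Given a strategy $\alpha$, let each coordinate of $y$ be the corresponding probability $\alpha(a\mid\theta)$. Then $\|y\|_1\le K$. Let $\iota$ be the sum of $\alpha(a\mid\theta)$ over the illegal pairs. Let $f_a=\sum_\theta\alpha(a\mid\theta)$, so that $f/K$ is the distribution of the optimizer's action.

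\emph{Visible values.} Define an affine map $\hat V(f)$ by making three substitutions in the definition of $V$. Replace $y_{h,z}$ by $f_{(h,z)}$. Replace each public output $O_{i,u}$ by $f_{(i,u,+)}-f_{(i,u,-)}$. Replace the incoming minus outgoing mass at a node $v$ by $f_v-1$.

Let $f^\circ$ be the vector $f$ that results from discarding the illegal mass of the block types and making the illegal mass of the node types idle. For $f^\circ$ all three substitutions are exact, so $\hat V(f^\circ)=V(y)$. Also $\|f-f^\circ\|_1\le2\iota$, and the coefficients of $\hat V$ lie in $\{-1,0,1\}$. Hence
\begin{equation}\label{eq:illegal}
\|\hat V(f)-V(y)\|_\infty\le2\iota .
\end{equation}

\emph{The realization.} Let $\Gamma=4K^4B^{2k+2}$, and set
\[
\tilde V(\alpha)=\hat V(f),\qquad\Psi_\kappa(\alpha,\rho)=\Phi_\kappa(y,\rho)-10mK\Gamma\,\iota .
\]
These are affine in $(f,y,\iota)$. They are therefore the expectations of the values obtained, for a single pair $(\theta,a)$, by substituting $K$ times the corresponding indicators for $f$, $y$ and $\iota$. In particular, $\tilde V(a)=\hat V(K\one_a)$ depends only on the action. By \eqref{eq:norms}, the norm conditions of Definition~\ref{def:real} hold with $R=(2^bB^k)^{O(1)}$, where the exponent is an absolute constant.

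We check (i). By \eqref{eq:norms} we have $\|H(y)\|_1\le5mK\Gamma$, so \eqref{eq:illegal} gives $\Psi_\kappa(\alpha,\tilde V(\alpha))\le\Phi_\kappa(y,V(y))$. If $\|y\|_1\le2m$, this is at most $1/4$ by Lemma~\ref{lem:sound}(b). Suppose instead that $\|y\|_1>2m$. Each of the $L+1$ layers of edges in a copy $(i,u)$, counting the exit edges, has mass at most $\sigma_{i,u}+S\nu$, as we see by summing the imbalances of the nodes before it. There are at most $K/S$ copies, and $\sum_u\sigma_{i,u}\le1+\nu$ for each $i$. Therefore
\[
\|y\|_1\le m(1+\nu)+(L+1)K\nu\le m+2mK\nu ,
\]
which forces $\nu>1/(2K)$. By \eqref{eq:phi} and Lemma~\ref{lem:sound}(a),
\[
\Phi_\kappa(y,V(y))\le1+3m^2B^kK^2-\Gamma/(4K^2)\le0 .
\]

For (ii), let $\alpha^t$ be the pure strategy in which each block plays its digit of $t$, each node on a path of $y^t$ follows that path, and all other nodes stay idle. Then $y=y^t$ and $\iota=0$.

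\emph{What the learner sees.} Under $\alpha^t$, every node $v$ other than a source has $f_v=1$: it is chosen by its predecessor if it lies on a path, and by itself otherwise. The values of $f$ at the sources, at the digits and at $\bot$ depend only on $t$. The values at the other terminals depend only on $t$ and the signs published in round $t$. So the action distribution is extra feedback of the kind allowed by Lemma~\ref{lem:reduce}.

Finally, use the version of Lemma~\ref{lem:elicit} in which the report depends only on the learner's action. Then $G_\kappa$ has private values. With $\lambda=\lceil T^{1/k^2}\rceil$, both $q$ and $|G_\kappa|$ are at most $(2^b\lambda^k)^{O(1)}=T^{O(1/k)}$. We take $k$ large and conclude as in Theorem~\ref{thm:main}.
\end{proof}

A learner who sees the action distribution can sample from it, so Theorem~\ref{thm:ipv} also applies to a learner who sees only realized actions. With either kind of feedback, an unbounded learner keeps $\E\Gain_\delta$ at $T^{1/2+O(\gamma)}$ in these games, by Theorem~\ref{thm:upper} and Remark~\ref{rem:sampled}.

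Our hard games are designed to evaluate a pseudorandom function, and our proof needs that function to have a small branching program. This leaves two questions.

\begin{question}
Do Theorems~\ref{thm:main} and~\ref{thm:ipv} follow from the existence of one-way functions alone?
\end{question}

\begin{question}
Which economically natural classes of Bayesian games admit efficient learners with polynomial rates? In particular, do simultaneous auctions for several items?
\end{question}

\begin{thebibliography}{99}\small

\bibitem[Anagnostides et~al.(2026a)]{ADFGSZ26}
I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

\bibitem[Anagnostides et~al.(2026b)]{AFFLS26}
I.~Anagnostides, G.~Farina, M.~Fishelson, H.~Luo, and J.~Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

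\bibitem[Arunachaleswaran et~al.(2025)]{ACMMSS25}
E.~R. Arunachaleswaran, N.~Collina, Y.~Mansour, M.~Mohri, J.~Schneider, and B.~Sivan. Swap regret and correlated equilibria beyond normal-form games. arXiv:2502.20229, 2025.

\bibitem[Assos et~al.(2025)]{ADR25}
A.~Assos, Y.~Dagan, and N.~Rajaraman. Computational intractability of strategizing against online learners. arXiv:2503.04202, 2025.

\bibitem[Banerjee et~al.(2012)]{BPR12}
A.~Banerjee, C.~Peikert, and A.~Rosen. Pseudorandom functions and lattices. In \emph{EUROCRYPT}, 2012.

\bibitem[Barrington(1989)]{Bar89}
D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. \emph{Journal of Computer and System Sciences}, 38(1), 1989.

\bibitem[Becker et~al.(1964)]{BDM64}
G.~M. Becker, M.~H. DeGroot, and J.~Marschak. Measuring utility by a single-response sequential method. \emph{Behavioral Science}, 9(3), 1964.

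\bibitem[Blackwell(1956)]{Bla56}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1), 1956.

\bibitem[Blum and Mansour(2007)]{BM07}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Braverman et~al.(2018)]{BMSW18}
M.~Braverman, J.~Mao, J.~Schneider, and S.~M. Weinberg. Selling to a no-regret buyer. In \emph{EC}, 2018.

\bibitem[Cesa-Bianchi and Lugosi(2003)]{CL03}
N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in on-line prediction and game theory. \emph{Machine Learning}, 51(3), 2003.

\bibitem[Collina et~al.(2026)]{CFLW26}
N.~Collina, E.~J. Fullerton, J.~Liu, and S.~M. Weinberg. Non-manipulability and approachability beyond two-player games. arXiv:2611.33562, 2026.

\bibitem[Dagan et~al.(2024)]{DDFG24}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

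\bibitem[Daskalakis et~al.(2024)]{DFGSZ24}
C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. A lower bound on swap regret in extensive-form games. arXiv preprint, 2024.

\bibitem[Deng et~al.(2019)]{DSS19}
Y.~Deng, J.~Schneider, and B.~Sivan. Strategizing against no-regret learners. In \emph{NeurIPS}, 2019.

\bibitem[Fishelson et~al.(2025)]{FGMS25}
M.~Fishelson, N.~Golowich, M.~Mohri, and J.~Schneider. High-dimensional calibration from swap regret. arXiv preprint, 2025.

\bibitem[Fujii(2023)]{Fuj23}
K.~Fujii. Bayes correlated equilibria, no-regret dynamics in Bayesian games, and the price of anarchy. arXiv:2304.05005, 2023.

\bibitem[Kearns and Valiant(1994)]{KV94}
M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 41(1), 1994.

\bibitem[Kumar et~al.(2024)]{KSS24}
R.~Kumar, J.~Schneider, and B.~Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. In \emph{EC}, 2024.

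\bibitem[Mansour et~al.(2022)]{MMSS22}
Y.~Mansour, M.~Mohri, J.~Schneider, and B.~Sivan. Strategizing against learners in Bayesian games. In \emph{COLT}, 2022. arXiv:2205.08562.

\bibitem[Naor and Reingold(2004)]{NR04}
M.~Naor and O.~Reingold. Number-theoretic constructions of efficient pseudo-random functions. \emph{Journal of the ACM}, 51(2), 2004.

\bibitem[Peng(2025)]{Pen25}
B.~Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.

\bibitem[Peng and Rubinstein(2024)]{PR24}
B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

\bibitem[Rubinstein and Zhao(2024)]{RZ24}
A.~Rubinstein and J.~Zhao. Strategizing against no-regret learners in first-price auctions. In \emph{EC}, 2024.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\citet{RZ24} proved that sublinear polytope swap regret is necessary for a learner who sees only rewards to be non-manipulable in all Bayesian games. \citet{ACMMSS25} extended this to polytope games, and called such learners game-agnostic. These characterizations are asymptotic in $T$, and the games that witness them may give the optimizer very many actions. They do not determine the best rate in terms of the size of the game. Efficient algorithms are known for weaker notions of regret that do not imply non-manipulability, such as untruthful and linear swap regret \citep{Fuj23,AFFLS26}. Efficient strategically robust learners are known for first-price auctions \citep{KSS24}. \citet{CFLW26} study non-manipulability with more than two players.

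Existing lower bounds concern different tasks. \citet{DFGSZ24} show that full swap regret has no polynomial rate in extensive-form games, regardless of computation. \citet{ADFGSZ26} show that computing a correlated equilibrium of a polytope game is PPAD-complete. Both tasks ask for more than non-manipulability does. \citet{MMSS22} and \citet{ADR25} prove that the \emph{optimizer's} problem is hard. In our games the optimizer's manipulation is easy to carry out, and the hard problem is the learner's.

Several of our tools are borrowed. Lemma~\ref{lem:step} follows the potential-based approach to approachability \citep{Bla56,CL03}; the new step is the treatment of games with different domains. Adversaries built on a tree of time intervals, with fresh randomness at each node, come from the swap regret lower bounds of \citet{DDFG24}, \citet{PR24} and \citet{DFGSZ24}. Deriving the hardness of learning from cryptographic functions of low complexity goes back at least to \citet{KV94}, and relaxing a computation path to a flow is standard. The threshold types in Lemma~\ref{lem:elicit} are a form of the mechanism of \citet{BDM64}.

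\section{An efficient learner with a logarithmic rate}\label{app:slow}

The following algorithm best responds to the tree forecasts of \citet{Pen25} and \citet{FGMS25}, and the analysis is their telescoping argument. Those forecasts are fixed averages of past rounds, so the argument also applies to the vectors $s(\alpha^t)$, which the learner never sees. We include it to show that the second part of Theorem~\ref{thm:main} is tight up to the power of the logarithm.

\begin{proposition}\label{prop:slow}
There is a polynomial-time contextual learning algorithm with $\Gain=O\bigl(T\sqrt{N\log\log T/\log T}\bigr)$ in every Bayesian game.
\end{proposition}

\begin{proof}
First suppose that $T=A^D$, and arrange the rounds in an $A$-ary tree of intervals of depth $D$. For a set $I$ of rounds, let $r_I$ and $s_I$ be the averages of $r(\alpha^t)$ and $s(\alpha^t)$ over $I$. For an interval $I$ of the tree, let $I^-$ be the union of its earlier siblings. Choose $x_I\in\BR(r_{I^-})$, or choose $x_I$ arbitrarily if $I$ is a first child. In round $t$, play the average of $x_I$ over the $D$ non-root intervals that contain $t$.

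Let $\|\cdot\|$ be the norm of our inner product, so that $\|x\|\le1$ on $\cP$ and $\|s_I\|^2\le N$. If $I$ is not a first child, then $(r_{I^-},s_{I^-})\in\cQ_G$, and so $\langle s_I,x_I\rangle\le\Val(G)+\|s_I-s_{I^-}\|$. For the children $I_1,\dots,I_A$ of an interval $I$, the running-variance identity gives
\[
\sum_{n=2}^A\frac{n-1}{n}\,\|s_{I_n}-s_{I_n^-}\|^2=\sum_{n=1}^A\|s_{I_n}\|^2-A\|s_I\|^2 .
\]
Let $v_l\in[0,N]$ be the average of $\|s_I\|^2$ at depth $l$. By the identity, the average of $\|s_I-s_{I^-}\|^2$ at depth $l$, counting first children as zero, is at most $2(v_l-v_{l-1})$. These bounds telescope. First children make up a $1/A$ fraction of each depth, so the Cauchy--Schwarz inequality gives $\Gain/T\le2/A+\sqrt{2N/D}$.

For general large $T$, take $A=\lceil\log T\rceil$ and $D=\lfloor\log T/(2\log A)\rfloor$, and restart every $A^D\le\sqrt T$ rounds. The final incomplete period costs at most $2\sqrt T$.
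\end{proof}

\section{Omitted proofs}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:elicit}}

\begin{proof}
Let $n=q^3$, so that $n>4q^2\ln|E|$. By Hoeffding's inequality and a union bound, there are vectors $g_e\in\{\pm1\}^n$, one for each $e\in E$, with $|g_e\cdot g_{e'}|\le n/q$ whenever $e\ne e'$. For $l\in[n]$ and $l'\in[q]$, let
\[
v_l(a)=\frac1R\sum_eg_{e,l}\tilde V_e(a)\in[-1,1],\qquad\zeta_{l'}=-1+\frac{2l'-1}{q}.
\]
The learner's types are the pairs $c=(l,l')$, and her actions are $j\in\{\pm1\}$. Define
\[
u_L(a,j,c)=j\,\frac{v_l(a)-\zeta_{l'}}{4},\qquad\rho_e(j,c)=R\,j\,g_{e,l}.
\]
Since $R$ divides $q$, the utilities are multiples of $1/(4q)$. They lie in $[-1/2,1/2]$ and are affine in $\tilde V(a)$.

Fix $\alpha$, and let $v_l$ be the expectation of $v_l(a)$ under $\alpha$. Let $x\in\BR_{1/q^2}(r(\alpha))$, and let $x_{l,l'}\in[-1,1]$ be the mean action of type $(l,l')$. An exact best response is $x^*_{l,l'}=\operatorname{sign}(v_l-\zeta_{l'})$, with $\operatorname{sign}(0)=1$. The thresholds are the midpoints of $q$ equal subintervals of $[-1,1]$, so $|\E_{l'}x^*_{l,l'}-v_l|\le1/q$. The condition on $x$ says that
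\[
\frac14\E_{l,l'}\bigl[\,|v_l-\zeta_{l'}|\cdot|x_{l,l'}-x^*_{l,l'}|\,\bigr]\le\frac1{q^2}.
\]
For each $l$, at most one threshold satisfies $|v_l-\zeta_{l'}|<1/q$. It follows that $\E_{l,l'}|x_{l,l'}-x^*_{l,l'}|\le2/q+4/q$, and hence that $\E_l|\E_{l'}x_{l,l'}-v_l|\le7/q$. So $\rho_e(x)=R\E_{l,l'}[g_{e,l}\,x_{l,l'}]$ is within $7R/q$ of
\[
R\E_l[g_{e,l}\,v_l]=\tilde V_e(\alpha)+\sum_{e'\ne e}\frac{g_e\cdot g_{e'}}{n}\,\tilde V_{e'}(\alpha).
\]
The last sum has absolute value at most $R/q$. This proves the two-action version, with error $8R/q$.

For the other version, let the actions be the pairs $(\hat l,j)\in[n]\times\{\pm1\}$, with report $\rho_e=R\,j\,g_{e,\hat l}$. Type $(l,l')$ receives the utility above if $\hat l=l$, and receives $-1$ otherwise. A best response earns at least $0$ for every type, so under $x\in\BR_{1/q^2}(r(\alpha))$ the event $\hat l\ne l$ has probability at most $1/q^2$. Replacing $\hat l$ by $l$ on this event can only raise the learner's utility, and it changes each $\rho_e(x)$ by at most $2R/q^2$. The two-action analysis applies to the resulting strategy, so the total error is at most $10R/q$.
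\end{proof}

\end{document}
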